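\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}

\title{On zero entropy production, symmetric involution kernels and Lie algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

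\maketitle

\begin{abstract}
We determine which equilibrium probabilities over a compact alphabet have zero entropy production, when the potential depends on the tail of the sequence through a smooth contracting iterated function system in $\R^d$ whose attractor has non-empty connected interior. The potential is assumed to be of class $C^\alpha$, with $\alpha$ above an explicit threshold which cannot be lowered in general. Then the entropy production vanishes if and only if the system has a factor given by self-adjoint automorphisms of a Lie algebra of dimension at most $(d+1)^2$, and the potential is a primitive of an explicit rational form on this factor, modulo coboundaries and functions of the first symbol. Modulo the same terms, these potentials form a vector space of dimension at most $d(d+1)/2$. For the Jacobian potential, under a non-integrability condition, the system is conjugate to an action on a flag manifold of a semisimple group. For $d=1$ we give the complete list, for $C^2$ maps and $C^1$ potentials.
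\end{abstract}

\section{Introduction}

The aim of this paper is to classify the differentiable potentials whose equilibrium probability has zero entropy production. We will see that, in the setting described below, this thermodynamic condition forces the dynamics and the potential to be algebraic.

Let us recall the framework of \cite{LMMS} and \cite{LM}. The alphabet $M$ is a compact metric space with an {\it a priori} probability $\nu$ of full support, and $\sigma$ is the shift on $\Omega=M^{\mathbb N}$. A H\"older function $A:\Omega\to\R$ has an equilibrium probability $\mu_A$, which has full support. It also has a H\"older \textbf{involution kernel} $W$ and a \textbf{dual potential} $A^-$, that is,
\begin{equation}\label{dual}
A(a\ba)+W(\bb\,|\,a\ba)=A^-(a\bb)+W(a\bb\,|\,\ba),\qquad a\in M,\ \ \ba,\bb\in\Omega .
\end{equation}
The Ruelle operators of $A$ and $A^-$ have the same main eigenvalue. The \textbf{entropy production} $e_p(\mu_A)$ is the specific information gain of $\mu_A$ with respect to its time reversal. Lopes and Mengue \cite[Section 6]{LM} proved that
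\begin{equation}\label{ep}
e_p(\mu_A)=\int (A-A^-)\,d\mu_A
\end{equation}
(they write Lipschitz, and the H\"older case is identical). Hence $e_p(\mu_A)=0$ for a symmetric potential, meaning that $A=A^-$ for some kernel.

Which potentials are these? The question is raised in \cite[Section 9]{LR}, where it is discussed in terms of the kernel. Among H\"older functions there are very many, because $A+A^-$ is always symmetric. But if $\Omega$ codes a smooth expanding map and $A$ is smooth, then $A^-$ is in general not even a continuous function on the interval. Few smooth examples are known. The basic ones are the quadratic potentials for a linear map, and the Gauss map with its kernel $-2\log(1+xy)$ (see \cite{BLT}, \cite{LOT}). Our results explain this scarcity.

For a word $w=a_1\dots a_n$ we write $\bar w=a_n\dots a_1$ and $\tau_w=\tau_{a_1}\circ\dots\circ\tau_{a_n}$.

\begin{definition}\label{system}
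A \textbf{system} is a family of $C^\infty$ embeddings $\tau_a:V\to V$, $a\in M$, of a bounded open convex set $V\subset\R^d$, such that:

(S1) $\bigcup_a\tau_aV$ is relatively compact in $V$, the derivatives of each order of $\tau_a$ are bounded uniformly in $a$, and $a\mapsto\tau_a$ is H\"older for the uniform norm;

(S2) there are $0<\lambda<1<\Lambda$ and $C$ such that $\|D\tau_w\|\le C\lambda^n$ and $\|(D\tau_w)^{-1}\|\le C\Lambda^n$ for all words of length $n$;

(S3) the attractor $K=\pi(\Omega)$, where $\pi(\ba)=\lim_n\tau_{a_1\dots a_n}(x)$, has non-empty connected interior $X$.
\end{definition}

The inverse branches of a smooth expanding map of a cube with finitely many full branches form a system. In general the sets $\tau_aK$ may overlap, and $M$ may be a continuum.

A \textbf{potential} of class $C^\alpha$ is a family of functions $A_a$, bounded in $C^\alpha(V)$, with $a\mapsto A_a$ H\"older for the uniform norm. We identify it with the H\"older function $A(a\ba)=A_a(\pi\ba)$ on $\Omega$. Two potentials are \textbf{equivalent} if on $K$ their difference is $\psi\circ\tau_a-\psi+c(a)$, with $\psi$ and $c$ continuous. The term $c(a)$ amounts to a change of $\nu$. A potential equivalent to $0$ is \textbf{trivial}, and its equilibrium probability is a product measure.

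We now describe the algebraic models. We denote by $\Int(\h)$ the group generated by the $e^{\ad h}$, $h\in\h$.

\begin{definition}\label{datum}
A \textbf{Lie datum} consists of:

1) a finite-dimensional real Lie algebra $\h$, with a central element $\one\neq0$ and an involutive anti-automorphism $t:h\mapsto h^t$ fixing $\one$;

2) an $\Int(\h)$-orbit $N$ of subalgebras $\q\not\ni\one$ whose normalizer is $\q\oplus\R\one$;

3) automorphisms $\rho_a$ of $\h$ which fix $\one$, preserve $N$ and are \textbf{self-adjoint}, that is, $t\rho_at=\rho_a^{-1}$.

A \textbf{realization} of the datum is a $C^\infty$ submersion $\Phi:V\to N$ such that $\Phi\circ\tau_a=\rho_a\circ\Phi$ on $K$ and
\begin{equation}\label{transverse}
\h=\big(\Phi(y)^t+\Phi(x)\big)\oplus\R\one\qquad\text{for all }x,y\in K .
\end{equation}
\end{definition}

Let $m(y,x)\in\h^*$ be the linear form which vanishes on $\Phi(y)^t+\Phi(x)$ and equals $1$ at $\one$. It is a rational function of $\Phi(y)$ and $\Phi(x)$. As $T_\q N=\h/(\q\oplus\R\one)$, a difference $m(y,x)-m(y',x)$ is a cotangent vector to $N$ at $\Phi(x)$. So, given $x_0\in X$, each $y\in K$ defines a $1$-form on $K$:
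\[
\vartheta_y=\Phi^*\big(m(y,\cdot)-m(x_0,\cdot)\big).
\]
The example to keep in mind is that of symmetric matrices acting on projective space (Example \ref{exproj}). Our main result is the following.

\begin{theorem}\label{main}
Consider a system and a potential $A$ of class $C^\alpha$, with $\lambda^\alpha\Lambda<1$. Fix $x_0\in X$. Then $e_p(\mu_A)=0$ if and only if there is a Lie datum with a realization such that $A$ is equivalent to a potential $A'$ satisfying
\begin{equation}\label{formula}
dA'_a=\vartheta_{\tau_ax_0}\quad\text{on }X,\ \text{ for all }a\in M .
\end{equation}
One can take $\dim\h\le(d+1)^2$.
\end{theorem}

No analyticity and no non-degeneracy is assumed. The theorem can fail when $\lambda^\alpha\Lambda=1$, with $\alpha$ arbitrarily large (Example \ref{exsharp}).

\begin{corollary}\label{dimension}
For a given system and $\lambda^\alpha\Lambda<1$, the $C^\alpha$ potentials with zero entropy production form, modulo the trivial ones, a vector space of dimension at most $d(d+1)/2$. The bound is attained for every $d$.
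\end{corollary}

Next we consider the Jacobian potential $J_a=\log|\det D\tau_a|$. For an expanding map with finitely many full branches and uniform $\nu$, the probability $\mu_J$ is the law of the digits under the absolutely continuous invariant probability. We say that the system is \textbf{non-integrable} if there is $x\in K$ such that, for every $\xi\in\R^d\setminus\{0\}$, the limit
\begin{equation}\label{NI}
\lim_{n\to\infty} d\big(\log|\det D\tau_{b_n\dots b_1}|\big)_x(\xi)
\end{equation}
is a non-constant function of $\bb\in\Omega$. This is a version in all directions of Dolgopyat's condition \cite{Do}.

\begin{theorem}\label{flag}
Consider a non-integrable system and $s\ne0$. Then $e_p(\mu_{sJ})=0$ if and only if there are a real semisimple Lie algebra $\g$ with an involutive anti-automorphism $t$, a $d$-dimensional flag manifold $N$ (a conjugacy class of parabolic subalgebras), self-adjoint automorphisms $\rho_a$ preserving $N$, and a $C^\infty$ embedding $\Phi:V\to N$, such that $\Phi\circ\tau_a=\rho_a\circ\Phi$ on $K$ and $\Phi(y)^t$ is opposite to $\Phi(x)$ for all $x,y\in K$.
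\end{theorem}

In dimension one the list is explicit and needs less regularity.

\begin{theorem}\label{dimone}
Let $d=1$. Instead of smoothness, assume only that $\tau_a$ is $C^2$ and $A_a$ is $C^1$, with $\tau_a''(x)$ and $A_a'(x)$ continuous in $(a,x)$. Then $e_p(\mu_A)=0$ if and only if, after a $C^2$ change of coordinate on $K$, one of the following holds for some $s\in\R$:

i. $A$ is trivial;

ii. $\tau_a(x)=l_ax+b_a$, and $A$ is equivalent to $s\,b_ax$;

iii. the $\tau_a$ are M\"obius maps whose matrices are self-adjoint for a common non-degenerate symmetric bilinear form, and $A$ is equivalent to $s\log|\tau_a'|$.
\end{theorem}

Here $C^1$ cannot be replaced by $C^\alpha$ for any $\alpha<1$ (Example \ref{exholder}).

\begin{corollary}\label{two}
For a $C^2$ expanding interval map with two full branches, the digits have zero entropy production under the absolutely continuous invariant probability if and only if the map is $C^2$ conjugate to a piecewise M\"obius map.
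\end{corollary}

Let us comment on earlier work. Schweiger \cite{Sch} starts from piecewise M\"obius maps and asks when the transposed system is isomorphic to the given one. He finds the self-adjointness condition in iii.\ and notes that it can always be solved for two branches, possibly by a degenerate form. What is added here is that the M\"obius structure is itself forced. For $A=J$ and $d=1$, the dual potential is essentially the logarithm of Sullivan's scaling function \cite{Su}. Theorem \ref{dimone} is also reminiscent of Weiss's theorem on time-reversible linear processes \cite{We}.

The strategy comes from the rigidity of Anosov systems with smooth foliations, due to Ghys \cite{Gh}, Benoist, Foulon and Labourie \cite{BFL}, and Benoist and Labourie \cite{BL}. From there we take the invariant $2$-form and its curvature. Lemma \ref{onto} uses the idea of Gromov's open-dense orbit theorem \cite{Gr}, and Lemma \ref{frob} is a form of an argument of Nomizu \cite{No}. Those rigidity theorems do not apply here. There is no closed manifold, the branches overlap, and our $2$-form may be degenerate, so that it provides no invariant connection. Lie data are a possibly degenerate version of the dipolarizations of Kaneyuki \cite{Ka}, whose semisimple case is treated in \cite{HDKN}.

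We do not treat Cantor attractors, for which Corollary \ref{dimension} can fail (Example \ref{exholder}). Nor do we treat non-compact alphabets, such as that of the Gauss map.

Sections \ref{seckernel} and \ref{secsmooth} produce a smooth symmetric kernel. Section \ref{seclie} builds the Lie algebra from it, and Sections \ref{secclass}--\ref{secone} prove the theorems. The appendices contain the examples and a lemma on linear differential equations.

\section{Entropy production and symmetric involution kernels}\label{seckernel}

Note that $\tau_aX\subset X$ and $K=\overline X$. Every ball in $X$ contains some $\tau_vV$. Moreover
\begin{equation}\label{der}
\|D^j\tau_w\|\le C_j\lambda^{n}\qquad(j\ge1,\ |w|=n).
\end{equation}
Indeed, for $j\geq2$, $D^j\tau_{a_n\dots a_1}$ is a sum over $i\le n$ of $D\tau_{a_n\dots a_{i+1}}$ applied to terms containing at least two lower derivatives of $\tau_{a_{i-1}\dots a_1}$. By induction on $j$ it is $O(\sum_i\lambda^{n-i}\lambda^{2i})$.

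The first proposition is essentially known (see \cite{LM}, \cite{LR}). We need it on $K\times K$.

\begin{proposition}\label{equiv}
For a H\"older potential $A$ the following are equivalent:

1. $e_p(\mu_A)=0$.

2. There is a continuous symmetric function $W:K\times K\to\R$, which we call a \textbf{symmetric kernel}, such that
\begin{equation}\label{ker}
A_a(x)+W(y,\tau_ax)=A_a(y)+W(\tau_ay,x).
\end{equation}

3. For each word $w$, the sums of $A$ over the periodic orbits $www\dots$ and $\bar w\bar w\bar w\dots$ are equal.

Any symmetric kernel satisfies, for $y=\pi(\bb)$,
\begin{equation}\label{series}
W(y,x)-W(y,x')=\sum_{n\ge1}\big[A_{b_n}(\tau_{b_{n-1}\dots b_1}x)-A_{b_n}(\tau_{b_{n-1}\dots b_1}x')\big].
\end{equation}
\end{proposition}

\begin{proof}
Assume 1. Let $B$ and $B^-$ be the normalizations of $A$ and $A^-$. As the main eigenvalues agree, \eqref{ep} gives
\[
0=\int(B-B^-)\,d\mu_A=\int D_{KL}\big(e^{B(\cdot\,\ba)}\nu\ \big|\ e^{B^-(\cdot\,\ba)}\nu\big)\,d\mu_A(\ba).
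\]
By continuity and full support, $B=B^-$. So $A^-=A+u-u\circ\sigma$ with $u$ continuous. Adding $u(\bb)$ to the kernel, we get \eqref{dual} with $A^-=A$. Then $W(\ba|\bb)$ is a solution too, and by averaging we can take $W$ symmetric. Iterating \eqref{dual} and using uniform continuity, we obtain \eqref{series} for sequences. Hence $W(\bb|\ba)$ depends on $\ba$ only through $\pi(\ba)$, and by symmetry the same holds for $\bb$. This proves 2. The same iteration gives \eqref{series} for any symmetric kernel.

Summing \eqref{ker} along a two-sided periodic orbit gives 3. Summing \eqref{dual} in the same way shows that 3 means that $A-A^-$ has zero sum on every periodic orbit. Then all Birkhoff sums of this H\"older function are uniformly bounded, and \eqref{ep} gives 1.
\end{proof}

By item 3, zero entropy production is a linear condition and is preserved by equivalence. By \eqref{series}, $W$ is unique up to a constant. We call a function \textbf{split} if it has the form $u(x)+v(y)$. If $W$ is split, then it is of the form $\psi(x)+\psi(y)$, and \eqref{ker} shows that $A$ is trivial. Conversely, a trivial potential has a split kernel.

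Suppose now that $A_a$ is $C^1$, with derivative continuous in $(a,x)$. This holds for the class $C^\alpha$, $\alpha>1$. By \eqref{series}, the derivatives $\partial_1W$ and $\partial_2W$ in the two variables exist and extend continuously to $K\times K$. For $x\in K$ put
\[
E_x=\{\,c+\partial_2W(\cdot,x)\xi\ :\ c\in\R,\ \xi\in\R^d\}\subset C(K).
\]

\begin{lemma}\label{bundle}
1. The dimension $r+1$ of $E_x$ does not depend on $x$, and $C_wf=f\circ\tau_{\bar w}$ defines an isomorphism $C_w:E_x\to E_{\tau_wx}$.

2. An element of $E_x$ which vanishes on a non-empty open subset of $X$ is zero.

3. If $W$ is smooth on $X\times X$, there is $\ell$ such that, for all $x,y\in X$, an element of $E_x$ is determined by its $\ell$-jet at $y$.
\end{lemma}

\begin{proof}
Differentiating \eqref{ker} we get
\begin{equation}\label{dker}
\partial_2W(\tau_ay,x)\xi=dA_a(x)\xi+\partial_2W(y,\tau_ax)D\tau_a(x)\xi .
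\end{equation}
So $C_a$ maps $E_x$ onto $E_{\tau_ax}$. The set where $\dim E_x$ is minimal is closed, non-empty and invariant under every $\tau_a$. Therefore it is $K$. This proves 1. Item 2 follows, because the open set contains some $\tau_{\bar w}K$.

By compactness there is $c>0$ such that $\|f\circ\tau_a\|\ge c\|f\|$ for all $a$, all $x$ and all $f\in E_x$, in the norm of $C(K)$. Choose $\ell$ with $\lambda^{\ell+1}<c$. For every $n$, the point $y$ lies in some $\tau_{\bar w}K$ with $|w|=n$. If $f$ has zero $\ell$-jet at $y$, then $c^n\|f\|\le\sup_{\tau_{\bar w}K}|f|=O(\lambda^{n(\ell+1)})$. So $f=0$.
\end{proof}

\section{Smoothness of symmetric kernels}\label{secsmooth}

In this section and the next we assume that $A$ is $C^\alpha$, that $\lambda^\alpha\Lambda<1$ and that $e_p(\mu_A)=0$. Since $\Lambda\ge1/\lambda$, we have $\alpha>1$. Decreasing $\alpha$, we can assume $k<\alpha<k+1$ for an integer $k\geq1$. By \eqref{der} and \eqref{series}, each $W(y,\cdot)$, and so each $W(\cdot,x)$, has an extension to $V$ with uniformly bounded $C^\alpha$ norm.

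Adding $\psi\circ\tau_a-\psi$ to $A_a$ replaces $W$ by $W-\psi(x)-\psi(y)$. Take $\psi=W(x_0,\cdot)-\frac12W(x_0,x_0)$ and use \eqref{ker} at $y=x_0$. We see that, after passing to an equivalent potential, we can assume
\begin{equation}\label{normal}
W(x_0,\cdot)=W(\cdot,x_0)=0,\qquad A_a(x)=W(\tau_ax_0,x)\quad\text{on }K.
\end{equation}

\begin{proposition}\label{smooth}
The kernel $W$ is $C^\infty$ on $X\times X$.
\end{proposition}

\begin{proof}
In this proof functions are taken modulo constants, and $\|\cdot\|_\beta$ is the $C^\beta(V)$ norm. Fix an integer $L>\alpha$. For a word $u$ of length $n$, let $T_ug$ be the Taylor polynomial of degree $k$ of $g$ at $\tau_{\bar u}x_0$. Write $g\circ\tau_{\bar u}=Q_ug+R_ug$, where $Q_ug=(T_ug)\circ\tau_{\bar u}$. The set $\tau_{\bar u}V$ has diameter $O(\lambda^n)$. So Taylor's formula, the chain rule and \eqref{der} give
\[
\|R_ug\|_\alpha\le C\lambda^{\alpha n}\|g\|_\alpha,\qquad \|R_ug\|_L\le C\lambda^{\alpha n}\|g\|_L,
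\]
with $C$ independent of $n$. Fix $n$ so that $C\lambda^{\alpha n}\le\frac14\Lambda^{-n}$. A $C^k$ function which is constant on $K=\overline X$ has constant Taylor polynomials at the points of $K$. Hence, by the Arzel\`a--Ascoli theorem, for each $\delta>0$ there is $C_\delta$ with
\begin{equation}\label{ehr}
\|Q_ug\|_\alpha+\|Q_ug\|_L\le\delta\|g\|_\alpha+C_\delta\osc_Kg .
\end{equation}

Let $p=\pi(\ba)$ and let $\xi$ be a unit vector. Cut $\ba$ into blocks $u_1,u_2,\dots$ of length $n$. Given $j$, put $w=u_1\dots u_j$ and $\epsilon_j=\epsilon\Lambda^{-jn}$. If the constant $\epsilon$ is small, then by (S2) the segment from $\tau_wx_0$ to $\tau_wx_0+\epsilon_j\xi$ is the image under $\tau_w$ of a path in $X$ from $x_0$ to some point $x'$. Let $G_j$ be an extension to $V$ of $\epsilon_j^{-1}[W(\cdot,x')-W(\cdot,x_0)]$ with $\|G_j\|_\alpha=O(\Lambda^{jn})$. Define $G_{i-1}=G_i\circ\tau_{\bar u_i}$ for $i=j,\dots,1$. By \eqref{ker}, on $K$ we have
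\[
G_i=\epsilon_j^{-1}\big[W(\cdot,\tau_{u_{i+1}\dots u_j}x')-W(\cdot,\tau_{u_{i+1}\dots u_j}x_0)\big].
\]
By (S2) the two points in this formula are at distance $O(\Lambda^{in}\epsilon_j)$, so $\osc_KG_i=O(\Lambda^{in})$. Also $G_0\to\partial_2W(\cdot,p)\xi$ uniformly on $K$ as $j\to\infty$.

Taking $\delta=\frac14\Lambda^{-n}$ in \eqref{ehr}, we get $\|G_{i-1}\|_\alpha\le\frac12\Lambda^{-n}\|G_i\|_\alpha+O(\Lambda^{in})$. So $\|G_i\|_\alpha=O(\Lambda^{in})$ for all $i\le j$, uniformly in $j$. Now write
\[
G_0=\sum_{i=1}^jR_{u_1}\cdots R_{u_{i-1}}Q_{u_i}G_i\ +\ R_{u_1}\cdots R_{u_j}G_j .
\]
The $i$-th term of the sum is $O(4^{-i})$ in $C^L$, and the last term is $O(4^{-j})$ in $C^\alpha$. Therefore the derivatives of $\partial_2W(\cdot,p)\xi$ of orders $1,\dots,L-1$ are bounded on $X$, uniformly in $p$ and $\xi$.

As $L$ is arbitrary, $\omega=\partial_1\partial_2W$ has bounded derivatives of all orders in $y$. By symmetry, the same holds in $x$. The operators $\Delta_y^i+\Delta_x^i$ are elliptic, so $\omega$ is smooth. Since $X$ is connected and $W$ vanishes when $x=x_0$ or $y=x_0$, $W$ is smooth too.
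\end{proof}

\section{The Lie algebra of a symmetric kernel}\label{seclie}

By a rectangle we mean a product $U$ of two connected open subsets of $X$. Let $\mathcal H(U)$ be the space of smooth functions $h$ on $U$ such that each $h(\cdot,x)$ is the restriction of an element of $E_x$, and each $h(y,\cdot)$ is the restriction of an element of $E_y$. The $E_x$ form a smooth vector bundle over $X$. So this means that
\begin{equation}\label{hform}
h(y,x)=\partial_2W(y,x)\xi_h(x)+u_h(x)=\partial_1W(y,x)\eta_h(y)+v_h(y)
\end{equation}
for some smooth vector fields $\xi_h,\eta_h$ and functions $u_h,v_h$, which need not be unique. By Lemma \ref{bundle}, restriction to a smaller rectangle is injective. We put
\[
\h=\mathcal H(X\times X),\qquad h^t(y,x)=h(x,y),
\]
and we denote by $\one\in\h$ the constant function $1$. We have to show that $\h$ is large.

First we describe $\mathcal H$ by differential equations. By Lemma \ref{bundle}, the map sending $f\in E_x$ to its jet $j^\ell_yf$ has a left inverse $\mathcal L_{y,x}$ which is smooth in $(y,x)$. For $|\gamma|\le\ell+1$ let
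\[
(P_\gamma h)(y,x)=\partial_y^\gamma h(y,x)-\big(\partial^\gamma f\big)(y),\qquad\text{where } f=\mathcal L_{y,x}\,j_y^\ell h(\cdot,x).
\]
These operators kill $h$ if each $h(\cdot,x)$ belongs to $E_x$. Conversely, suppose they kill $h$. Differentiating in $y$ the identity $j^\ell_yf=j^\ell_yh(\cdot,x)$, we see that the derivative of $f\in E_x$ with respect to the parameter $y$ has zero $\ell$-jet. So $f$ is locally independent of $y$, and $h(\cdot,x)=f$.

Let $\mathcal I$ be the left ideal generated by the $P_\gamma$ and by the operators $P_\gamma^t$ obtained by exchanging the variables. Its solutions on a rectangle $U$ form $\mathcal H(U)$. Every differential operator is congruent modulo $\mathcal I$ to one of order at most $2\ell$. So Lemma \ref{frob} of the appendix applies. It gives a ball $B\subset X\times X$ and an integer $s_0$ such that the solutions on any connected open subset of $B$ form a space of dimension $s_0$.

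The dynamics enters through the diffeomorphisms
\[
F_a:X\times\tau_aX\to\tau_aX\times X,\qquad F_a(y,\tau_ax)=(\tau_ay,x).
\]
By \eqref{ker}, $W\circ F_a-W$ is split. For words $u,v$ let $R(u|v)=\tau_{\bar u}X\times\tau_vX$. The map $F_a$ sends $R(u|av)$ onto $R(ua|v)$. By Lemma \ref{bundle}, composition with $F_a$ is an isomorphism between the corresponding spaces $\mathcal H$.

\begin{lemma}\label{global}
We have $\dim\h=s_0\le(r+1)^2$, and the restriction $\h\to\mathcal H(R(u|v))$ is bijective for all $u,v$.
\end{lemma}

\begin{proof}
By the remark above, $\dim\mathcal H(R(u|v))$ depends only on the concatenation $uv$. Choose $R(u_0|v_0)\subset B$ and put $w_0=u_0v_0$. If $uv$ contains $w_0$, then $uv$ can be cut so that the rectangle lies in $B$, and the dimension is $s_0$. In general the dimension is at most $s_0$, because $R(u|vw_0)\subset R(u|v)$.

Let $h\in\mathcal H(R(w_0|\emptyset))$. Extending each $h(\cdot,x)$ as an element of $E_x$, we get a smooth function $\tilde h$ on $X\times X$. Let $v$ be a word containing $w_0$. The restriction $\mathcal H(R(\emptyset|v))\to\mathcal H(R(w_0|v))$ is injective, and both spaces have dimension $s_0$. So some $h'\in\mathcal H(X\times\tau_vX)$ agrees with $h$ on $R(w_0|v)$. By item 2 of Lemma \ref{bundle}, $h'=\tilde h$ on $X\times\tau_vX$. The union of these sets $\tau_vX$ is dense in $X$. Thus $\mathcal I$ kills $\tilde h$ on a dense set, hence everywhere. This shows that $\dim\h\geq s_0$, and the equality and the bijectivity follow.

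Finally, choose $y_0,\dots,y_r\in X$ such that elements of $E_x$ are determined by their values at these points, for all $x$ in some open set. Then $h\mapsto(h(y_i,\cdot))_i$ embeds $\h$ in $\bigoplus_iE_{y_i}$.
\end{proof}

Consequently there are invertible linear maps $\rho_a:\h\to\h$ defined by
\begin{equation}\label{rho}
(\rho_ah)(y,\tau_ax)=h(\tau_ay,x).
\end{equation}
They fix $\one$. Exchanging the variables in \eqref{rho} gives $\rho_at\rho_a=t$. Put $\rho_w=\rho_{a_1}\cdots\rho_{a_n}$, so that $t\rho_wt=\rho_{\bar w}^{-1}$. For $x\in X$ let $\ev_x:\h\to E_x$ be the map $h\mapsto h(\cdot,x)$. Then
\begin{equation}\label{evrho}
\ev_{\tau_wx}\circ\rho_w=C_w\circ\ev_x .
\end{equation}

\begin{lemma}\label{onto}
The map $\ev_x$ is onto for every $x\in X$.
\end{lemma}

\begin{proof}
Take a two-sided sequence whose forward and backward orbits are both dense in $M^{\mathbb Z}$. Apply $\pi$ to the two halves of its shifts. We get a dense sequence $(z_n)_{n\in\mathbb Z}$ in $K\times K$ which visits $X\times X$ at arbitrarily large positive and negative times. As $\tau_aX\subset X$, all the $z_n$ lie in $X\times X$, and $z_{n+1}=F_a(z_n)$ for some $a$.

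Fix an integer $i$. Let $\phi_i(z)$ be the $i$-jet of $W(z+\cdot)$ at $0$, modulo jets of split functions. On the vector space of such classes acts the real algebraic group of $i$-jets of product diffeomorphisms of $(\R^d\times\R^d,0)$. All the $\phi_i(z_n)$ lie in one orbit $O$, so the image of $\phi_i$ lies in $\overline O$. Orbits of real algebraic actions are locally closed \cite[Theorem 3.1.3]{Zi}, and hence are embedded submanifolds. Therefore $U_i=\phi_i^{-1}(O)$ is open and dense, and on $U_i$ the derivative of $\phi_i$ is tangent to $O$.

Apply this at $z=(y,x)\in U_i$, in the direction $(0,\xi_0)$. Modulo a split jet, the $i$-jet of $\partial_2W\xi_0$ is that of the derivative of $W$ along a product vector field vanishing at $z$. So there are polynomial $\xi,\eta,u,v$, with $\xi(x)=\xi_0$, such that
\[
h_1=\partial_2W\,\xi+u\qquad\text{and}\qquad h_2=\partial_1W\,\eta+v
\]
have the same $i$-jet at $z$. Here $\xi,u$ depend on the second variable and $\eta,v$ on the first. The $P_\gamma$ kill $h_1$ and the $P_\gamma^t$ kill $h_2$.

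By Baire's theorem we can choose $z=(y,x)\in B\cap\bigcap_iU_i$. Let $\varphi$ be a linear form on $E_x$ vanishing on $\ev_x(\h)$. The constant coefficient operator $Q=\varphi\circ\mathcal L_{y,x}\circ j^\ell_y$ satisfies $Qh(z)=0$ for $h\in\h$. By Lemma \ref{global}, this covers all solutions on $B$. By Lemma \ref{frob}, $Q$ is obtained by freezing at $z$ some $P\in\mathcal I$. Write $P$ as a finite combination of derivatives of the generators. For large $i$ we get $Ph_1(z)=0$, that is, $\varphi(\partial_2W(\cdot,x)\xi_0+u(x))=0$. As $\varphi(1)=0$ and $\xi_0$ is arbitrary, $\varphi=0$.

So $\ev_x$ is onto at one point, hence on an open set. Every point of $X$ is sent into this set by some $\tau_w$, and \eqref{evrho} ends the proof.
\end{proof}

Fix a word $v$ with $\tau_vV\subset X$. The formula $\ev_x=C_v^{-1}\ev_{\tau_vx}\rho_v$ extends $\ev_x$ continuously to all $x\in K$, as a surjection satisfying \eqref{evrho}. In particular each $h\in\h$ extends continuously to $K\times K$. For $x\in K$ put
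\[
\q_x=\ker\ev_x,\qquad \p_x=\q_x\oplus\R\one .
\]
Then $\q_{\tau_ax}=\rho_a\q_x$ and $\q_y^t=\{h: h(y,\cdot)=0\}$.

\begin{lemma}\label{trans}
For all $x,y\in K$ we have $\h=(\q_y^t+\q_x)\oplus\R\one$. The corresponding linear form is $m(y,x)(h)=h(y,x)$.
\end{lemma}

\begin{proof}
Evaluation at $(y,x)$ vanishes on $\q_y^t+\q_x$ and equals $1$ at $\one$. It remains to show that $\p_y^t+\p_x=\h$.

The space $\h/\p_x=E_x/\R$ is a quotient of $\R^d$. By compactness and constancy of the rank, its two quotient norms are uniformly equivalent. By \eqref{dker} and \eqref{evrho}, $\rho_w$ acts on these quotients as $D\tau_w$ does. So, for $|w|=n$,
\[
\|\varphi\circ\rho_w\|\le C\lambda^n\|\varphi\|\quad\text{whenever }\varphi\in\h^*\text{ vanishes on some }\p_{\tau_wx'} .
\]
Conjugating by $t$, we get $\|\varphi'\circ\rho_w^{-1}\|\le C\lambda^n\|\varphi'\|$ whenever $\varphi'$ vanishes on some $\p^t_{\tau_{\bar w}y}$.

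Let $\varphi$ vanish on $\p_y^t+\p_x$, and write $x=\tau_wx'$. Then $\varphi'=\varphi\circ\rho_w$ vanishes on $\rho_w^{-1}\p_y^t=\p^t_{\tau_{\bar w}y}$. Hence $\|\varphi\|\le C^2\lambda^{2n}\|\varphi\|$ for every $n$, and $\varphi=0$.
\end{proof}

Now we define the bracket. We let $\xi_h$ act as a derivation in $x$ and $\eta_h$ as a derivation in $y$. By \eqref{hform}, for $h,k\in\h$ we have $\xi_kh=\omega(\eta_h,\xi_k)=\eta_hk$. So this function does not depend on the choices made in \eqref{hform}. Put
\begin{equation}\label{bracket}
[h,k]=\xi_kh-\xi_hk=\eta_hk-\eta_kh .
\end{equation}
If $k\in\p_x$, $x\in X$, we can choose $\xi_k(x)=0$. Therefore
\begin{equation}\label{iso}
[k,h](\cdot,x)=(\xi_hk)(\cdot,x)=(\eta_kh)(\cdot,x)\qquad(k\in\p_x,\ h\in\h).
\end{equation}

\begin{lemma}\label{lie}
With this bracket $\h$ is a Lie algebra, $\one$ is central, $t$ is an anti-automorphism and the $\rho_a$ are automorphisms. For $x\in X$ we have $[\p_x,\p_x]\subset\q_x$, and the normalizer of $\q_x$ is $\p_x$.
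\end{lemma}

\begin{proof}
Consider the first order operators $D_h=\xi_h+u_h$ and $D'_h=\eta_h+v_h$. Equation \eqref{hform} says that $D_he^W=he^W=D_h'e^W$. Hence
\[
[h,k]\,e^W=[D_k,D_h]e^W=[D'_h,D'_k]e^W .
\]
So $[h,k]\in\h$, and we can take $D_{[h,k]}=[D_k,D_h]$. The Jacobi identity follows. The claims on $\one$ and $t$ follow from \eqref{bracket}. By \eqref{dker} we can take $\xi_{\rho_ah}=(\tau_a)_*\xi_h$ on $\tau_aX$, so $\rho_a$ preserves the bracket.

By \eqref{iso}, $[\p_x,\p_x]\subset\q_x$. If $h$ normalizes $\q_x$, then $(\eta_kh)(\cdot,x)=0$ for all $k\in\q_x$. Given $y\in X$, Lemmas \ref{onto} and \ref{trans} show that every vector of $\R^d$ is an admissible value of $\eta_k(y)$ for some $k\in\q_x$. So $h(\cdot,x)$ is constant.
\end{proof}

\section{Potentials with zero entropy production}\label{secclass}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose $e_p(\mu_A)=0$. Normalize as in \eqref{normal}, and define $\Phi(x)=\q_x$. This is a smooth map from $X$ to a Grassmannian of $\h$. Its derivative in the direction $\xi$ is the element $k\mapsto-\partial_2k(\cdot,x)\xi$ of $\operatorname{Hom}(\q_x,\h/\q_x)=\operatorname{Hom}(\q_x,E_x)$. By Lemma \ref{onto} there is $h\in\h$ with
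\begin{equation}\label{hxi}
h(\cdot,x)=\partial_2W(\cdot,x)\xi+\text{constant}.
\end{equation}
By \eqref{iso}, $d\Phi_x(\xi)$ is then $k\mapsto[h,k]$, which is the velocity of $e^{s\,\ad h}\q_x$ at $s=0$. Along a path in $X$ we can choose $h$ smoothly. Since $X$ is connected, $\Phi(X)$ lies in one $\Int(\h)$-orbit $N$. Every $h$ satisfies \eqref{hxi} for some $\xi$, so $\Phi:X\to N$ is a submersion, and $\dim N=r$.

Each $\rho_a$ normalizes $\Int(\h)$ and sends a point of $N$ into $N$, so it preserves $N$. The formula $\Phi=\rho_v^{-1}\circ\Phi\circ\tau_v$, with $\tau_vV\subset X$, extends $\Phi$ to a submersion on $V$, which equals $\q_x$ on $K$. By Lemmas \ref{global}, \ref{trans} and \ref{lie} we have a Lie datum with a realization, and $\dim\h\le(d+1)^2$. For $h$ as in \eqref{hxi},
\begin{equation}\label{dW}
\vartheta_y(\xi)=h(y,x)-h(x_0,x)=\partial_2W(y,x)\xi .
\end{equation}
With $y=\tau_ax_0$ and \eqref{normal}, this is \eqref{formula}.

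Conversely, take a realization and $A'$ as in \eqref{formula}. Self-adjointness gives $m(\tau_ay,x)=m(y,\tau_ax)\circ\rho_a$. Therefore
\begin{equation}\label{theta}
\vartheta_{\tau_ay}=dA'_a+\tau_a^*\vartheta_y .
\end{equation}
Let $W(\bb,x)$ be the series in \eqref{series}, for $A'$ and $x'=x_0$. Iterating \eqref{theta}, we find that its differential in $x\in X$ is $\vartheta_{\pi(\bb)}$. So it defines a continuous function $W(y,x)$ on $K\times K$, which is smooth on $X\times X$ and vanishes when $x=x_0$ or $y=x_0$.

Let us compute $\omega=\partial_1\partial_2W$ at $(y,x)$. By \eqref{transverse}, we can represent $d\Phi_x(\xi)$ by $h\in\Phi(y)^t$ and $d\Phi_y(\eta)$ by $k\in\Phi(x)^t$. When $\Phi(y)$ is moved by $e^{s\,\ad k}$, the subalgebra $\Phi(y)^t$ is moved by $e^{-s\,\ad k^t}$, and this automorphism fixes $\Phi(x)$ and $\one$. So $m(y,x)$ becomes $m(y,x)\circ e^{s\,\ad k^t}$, and
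\begin{equation}\label{KKS}
\omega_{(y,x)}(\eta,\xi)=m(y,x)\big([k^t,h]\big).
\end{equation}
As $m(x,y)=m(y,x)\circ t$ and $[h^t,k]^t=[k^t,h]$, this equals $\omega_{(x,y)}(\xi,\eta)$. Hence $W$ is symmetric.

By \eqref{theta}, the function $A'_a(x)+W(y,\tau_ax)-W(\tau_ay,x)$ does not depend on $x$. At $x=y$ it equals $A'_a(y)$, by symmetry. This is \eqref{ker}, and Proposition \ref{equiv} gives $e_p(\mu_A)=0$.
\end{proof}

Condition \eqref{transverse} implies that the $\Int(\h)$-orbit of each pair $(\Phi(y)^t,\Phi(x))$ is open in $N^t\times N$. Since $K\times K$ is connected, \emph{all these pairs lie in a single orbit}.

\begin{proof}[Proof of Corollary \ref{dimension}]
The map $A\mapsto\omega_{(x_0,x_0)}$ is linear and takes values in the symmetric bilinear forms on $\R^d$. It vanishes on trivial potentials. By \eqref{dW} and \eqref{KKS}, $\omega$ is the pull-back by a submersion of an $\Int(\h)$-invariant form on a single orbit. So if $\omega$ vanishes at one point, it vanishes everywhere. Then $W$ is split and $A$ is trivial. Example \ref{exlin} shows that the bound is attained.
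\end{proof}

\section{The Jacobian potential and flag manifolds}\label{secflag}

In this section we prove Theorem \ref{flag}. By linearity we can take $s=1$.

Suppose that $e_p(\mu_J)=0$. The potential $J$ is $C^\infty$, so the previous sections apply. Up to a term independent of $\bb$, the limit \eqref{NI} is $\partial_2W(\pi\bb,x)\xi$. So non-integrability means that $r=d$. Then $\Phi$ is a local diffeomorphism. The fields $\xi_h$ are unique, and they extend to $V$ as pull-backs of the fields generating the action on $N$. Let
\[
\mathfrak k=\{h:\xi_h=0\}=\{h: h(y,x)\text{ does not depend on }y\}.
\]
This is an abelian ideal, invariant under the $\rho_a$. We regard $\g=\h/\mathfrak k$ as a transitive Lie algebra of vector fields on $V$.

\begin{lemma}\label{semisimple}
The algebra $\g$ is semisimple, and $\mathfrak k=\R\one$.
\end{lemma}

\begin{proof}
If $\g$ is not semisimple, the last non-zero term $\mathfrak a$ of the derived series of its radical is an abelian ideal, invariant under all automorphisms. By transitivity, the spaces $\mathfrak a(x)\subset\R^d$ have constant positive dimension. If $\xi\in\mathfrak a$ vanishes at $x$, then $D\xi(x)$ is nilpotent, because up to sign it is induced by $\ad\xi$ and $(\ad\xi)^2=0$. So $\dv\xi(x)=0$. By compactness it follows that
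\[
|\dv\xi(x)|\le C|\xi(x)|\qquad(\xi\in\mathfrak a,\ x\in K).
\]
For $\xi\in\mathfrak a$, the field $(\tau_w)_*\xi$ agrees on $\tau_wK$ with an element $\xi_w$ of $\mathfrak a$. The change of variables formula gives
\[
d\big(\log|\det D\tau_w|\big)_x(\xi(x))=\dv\xi_w(\tau_wx)-\dv\xi(x).
\]
The first term on the right is $O(|D\tau_w(x)\xi(x)|)=O(\lambda^{|w|})$. So the limit \eqref{NI} in the direction $\xi(x)$ equals $-\dv\xi(x)$ for every $\bb$. This contradicts non-integrability.

The abelian ideal $\mathfrak k^t$ therefore has zero image in $\g$. So its elements depend on neither variable, and $\mathfrak k^t=\R\one$.
\end{proof}

By Levi's theorem, $\h=[\h,\h]\oplus\R\one$. We identify $\g$ with $[\h,\h]$, which is preserved by $t$ and by the $\rho_a$.

\begin{lemma}\label{opposite}
For all $x,y\in K$, the subalgebras $\p_x\cap\g$ and $\p_y^t\cap\g$ are opposite parabolic subalgebras.
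\end{lemma}

\begin{proof}
As all the pairs lie in one orbit, it is enough to consider one of them. Take $w=v\bar v$ with $\tau_vV\subset X$, let $x\in X$ be the fixed point of $\tau_w$, and put $\p=\p_x\cap\g$. The automorphism $\rho_w$ preserves $\p$ and acts on $\g/\p$ as the contraction $D\tau_w(x)$. Also $t\rho_wt=\rho_w^{-1}$.

Grade $\g$ by the logarithm of the modulus of the eigenvalues of $\rho_w$. Derivations of $\g$ are inner, so this is the eigenspace decomposition of some $\ad H$. We have $\p\supset\g_{\ge0}$ and $\p^t\supset\g_{\le0}$. So both subalgebras are parabolic.

Now complexify. Choose a Cartan subalgebra containing $H$, and positive roots which are non-negative on $H$. Then $\p$ contains the positive Borel subalgebra, whose nilradical we call $\mathfrak n$, and $\p^t$ contains the negative one. They are opposite if, for each simple root $\gamma$, the root vectors satisfy
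\[
e_\gamma\in\p^t\iff e_{-\gamma}\in\p .
\]
Suppose $e_\gamma\in\p^t$. By Lemma \ref{lie}, the form $m(x,x)$ vanishes on $[\p,\p]$ and on $[\p^t,\p^t]$. So it vanishes on
\[
\mathbb Ce_{-\gamma}+\mathbb C[e_\gamma,e_{-\gamma}]+\mathfrak n ,
\]
and this space is invariant under $\ad\mathfrak n$. Let $f=\ev_x(e_{-\gamma})$. By \eqref{iso}, $(\eta_{k_1}\cdots\eta_{k_j}f)(x)=0$ for all $j\ge0$ and all $k_i\in\mathfrak n$. The vectors $\eta_k(x)$, $k\in\mathfrak n$, span $\mathbb C^d$, because $\mathfrak n+\p^t$ is the whole algebra. Hence all derivatives of $f$ vanish at $x$. By Lemma \ref{bundle}, $f=0$, and so $e_{-\gamma}\in\p$. The other implication is obtained by exchanging the two variables.
\end{proof}

Parabolic subalgebras are their own normalizers. So $x\mapsto\p_x\cap\g$ is an equivariant local diffeomorphism from $X$ to a flag manifold. We extend it to $V$ as before, using a word $v$ such that $\tau_vV$ lies in a ball where it is injective. This gives the required embedding.

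Conversely, suppose that the data of Theorem \ref{flag} are given. The Killing form $\mathcal K$ identifies the cotangent space of $N$ at $\Phi(x)$ with the nilradical $\mathfrak n_x$ of $\Phi(x)$. By opposition, $(n',n)\mapsto\mathcal K(n'^{\,t},n)$ is a perfect pairing of $\mathfrak n_y$ and $\mathfrak n_x$. Let $\Delta(y,x)\ne0$ be its determinant in the bases given by the coordinates of $V$. It is symmetric, because $t$ preserves $\mathcal K$. Self-adjointness gives $\mathcal K(n'^{\,t},\rho_a^{-1}n)=\mathcal K((\rho_a^{-1}n')^t,n)$, and so
\[
\det D\tau_a(x)\,\Delta(\tau_ay,x)=\det D\tau_a(y)\,\Delta(y,\tau_ax).
\]
Thus $-\log|\Delta|$ is a symmetric kernel for $J$. This ends the proof of Theorem \ref{flag}.

\section{The case of dimension one}\label{secone}

Here we work under the assumptions of Theorem \ref{dimone}, with $K=[0,1]$. Proposition \ref{equiv} and item 1 of Lemma \ref{bundle} remain valid. They apply also to $J_a=\log|\tau_a'|$.

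\begin{lemma}\label{mixed}
Let $W$ be a symmetric kernel of a $C^1$ potential. Then $\omega=\partial_1\partial_2W$ exists and is continuous on $K\times K$. It vanishes everywhere or nowhere, and
\begin{equation}\label{omega}
\omega(\tau_ay,x)\,\tau_a'(y)=\omega(y,\tau_ax)\,\tau_a'(x).
\end{equation}
\end{lemma}

\begin{proof}
If $r=0$, then $W$ is split. Suppose $r=1$. Let $p=\pi(\ba)$ and $w=a_1\dots a_n$. By the usual distortion estimate, the maps
\[
y\mapsto\frac{\tau_{\bar w}y-\tau_{\bar w}0}{\tau_{\bar w}1-\tau_{\bar w}0}
\]
converge in $C^1$, uniformly in $\ba$, to a diffeomorphism $H_\ba$ of $[0,1]$. Pass to a subsequence along which $\tau_{\bar w}K$ shrinks to a point $q$. As $r=1$, there are $x,x'$ with $\delta=\partial_1W(q,x)-\partial_1W(q,x')\ne0$.

By \eqref{ker}, the double difference of $W$ on $\{y,0\}\times\{\tau_wx,\tau_wx'\}$ equals the one on $\{\tau_{\bar w}y,\tau_{\bar w}0\}\times\{x,x'\}$. By the mean value theorem,
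\[
(\tau_wx-\tau_wx')\big[\partial_2W(y,p)-\partial_2W(0,p)+o(1)\big]=(\tau_{\bar w}y-\tau_{\bar w}0)\big[\delta+o(1)\big].
\]
Comparing with the case $y=1$, we obtain
\[
\partial_2W(y,p)-\partial_2W(0,p)=c(p)H_\ba(y),\qquad c(p)=\partial_2W(1,p)-\partial_2W(0,p).
\]
Since $r=1$, $c(p)\ne0$. So $\omega(y,\pi\ba)=c(\pi\ba)H'_\ba(y)$ is continuous and never zero. Finally, \eqref{omega} follows from \eqref{ker}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimone}]
Let $W$ be a symmetric kernel of $A$. If $\omega=0$ we are in case i. Otherwise $\omega$ has a constant sign $\varepsilon$. By \eqref{omega}, $U=\log|\omega|$ is a symmetric kernel of $J$. So $U$ is $C^1$, and Lemma \ref{mixed} applies to it. The continuous function $\kappa=\partial_1\partial_2U/\omega$ satisfies $\kappa(\tau_ay,x)=\kappa(y,\tau_ax)$. The two-sided shift has a dense orbit, so $\kappa$ is constant.

Change the coordinate by the $C^2$ map $\phi$ with $\phi(0)=0$ and $\phi'(x)=|\omega(0,x)|\,|\omega(0,0)|^{-1/2}$. In the new coordinate $U$ vanishes on both axes, and
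\[
U(y,x)=\kappa\varepsilon\int_0^y\!\!\int_0^xe^U .
\]
With $\beta=-\kappa\varepsilon/2$, the function $-2\log(1+\beta xy)$ solves the same equation. By Gronwall's inequality the two agree where $1+\beta xy>0$. As $U$ is bounded, this inequality holds on all of $K\times K$. Now \eqref{omega} reads
\begin{equation}\label{mob}
|\tau_a'(y)|^{-1/2}(1+\beta x\,\tau_ay)=|\tau_a'(x)|^{-1/2}(1+\beta y\,\tau_ax).
\end{equation}

If $\kappa=0$, then $\tau_a(x)=l_ax+b_a$, and $W-\varepsilon xy$ is split. The function $xy$ is a symmetric kernel of $b_ax$. So $A_a-\varepsilon b_ax$ is trivial, and we are in case ii.

If $\kappa\ne0$, the left side of \eqref{mob} is affine in $x$. Using two values of $y$, we get $|\tau_a'(x)|^{-1/2}(1,\tau_ax)=g_a(1,x)$ for some matrix $g_a$. Then \eqref{mob} says that $g_a$ is self-adjoint for the form $\operatorname{diag}(1,\beta)$. Moreover $W-U/\kappa$ is split, so $A-J/\kappa$ is trivial. This is case iii.

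Conversely, in cases i.\ and ii.\ we have a symmetric kernel. In case iii., the product $g_{\bar w}$ is the adjoint of $g_w$, so the two have the same eigenvalues. Hence $\tau_w$ and $\tau_{\bar w}$ have the same derivative at their fixed points in $K$. This is item 3 of Proposition \ref{equiv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
Apply Theorem \ref{dimone} to $A=J$. In cases ii.\ and iii.\ the branches are M\"obius. In case i., $J_a+\psi\circ\tau_a-\psi$ is constant in $x$ for the $C^1$ function $\psi=W(0,\cdot)$, and the coordinate $\int e^\psi$ makes the branches affine.

For the converse we use a classical identity (see \cite{Ho}). A generic pair of $2\times2$ matrices is conjugate to the pair of its transposes. So the polynomial identity $\operatorname{tr}g_w=\operatorname{tr}g_{\bar w}$ holds for all pairs. The determinants agree too, and item 3 of Proposition \ref{equiv} follows.
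\end{proof}

\section{Appendix: Examples}

\begin{example}\label{exproj}\rm
Let $M$ be a closed ball of invertible symmetric $(d+1)\times(d+1)$ matrices with positive entries. They act on the open simplex $V$ by $\tau_ax=ax/|ax|_1$. Condition (S2) comes from the contraction of the Hilbert metric. Condition (S3) holds because $\{\tau_ax: a\in\operatorname{int}M,\ x\in K\}$ is open, connected and dense in $K$.

For $s\neq0$, the potential $A_a(x)=s\log|ax|_1$ has the symmetric kernel $s\log\langle y,x\rangle$. The Lie datum is $\h=\mathfrak{gl}_{d+1}(\R)$, with $\one=I/s$, the transposition $t$, $\rho_aZ=aZa^{-1}$ and $\Phi(x)=\{Z:Zx=0\}$. Here
\[
m(y,x)(Z)=s\,\frac{\langle y,Zx\rangle}{\langle y,x\rangle},\qquad \vartheta_y=s\,d\log\frac{\langle y,\cdot\rangle}{\langle x_0,\cdot\rangle}.
\]
\end{example}

\begin{example}\label{exlin}\rm
Let $M=\{0,1\}^d$ and $\tau_ax=(x+a)/2$, so that $K=[0,1]^d$. For each symmetric matrix $S$, the potential $\frac12\langle Sa,x\rangle$ has the symmetric kernel $\langle Sy,x\rangle$, which is split only for $S=0$. By Corollary \ref{dimension}, up to equivalence these are all the potentials of class $C^\alpha$, $\alpha>1$, with zero entropy production.
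\end{example}

\begin{example}\label{exsharp}\rm
We show that $\lambda^\alpha\Lambda<1$ cannot be weakened to $\lambda^\alpha\Lambda\le1$. Kiesswetter's function \cite{Ki} is the continuous function $f$ on $[0,1]$ with
\[
f(s/4)=-f(s)/2,\qquad f\big((s+i)/4\big)=\big(f(s)+i-2\big)/2\quad(i=1,2,3).
\]
It is $\frac12$-H\"older and nowhere differentiable. Let $f_k$ be a $k$-fold primitive of $f$, with $k\ge1$, and put $F(s)=(s,\dots,s^k,f_k(s))$. For $0\le i\le3$ we have $F((s+i)/4)=T_i^{\top}F(s)+c_i$, where $T_i$ is triangular with diagonal $4^{-1},\dots,4^{-k},\pm4^{-k-1/2}$.

Let $D$ be the closed unit ball of $\R^{k+1}$ and $M=\{0,1,2,3\}\times D$. Define
\[
\tau_{(i,b)}(s,z)=\big((s+i)/4,\ T_iz+b\big),\qquad A_{(i,b)}(s,z)=\langle c_i,z\rangle+\langle F(s),b\rangle,
\]
where $F$ is extended to $\R$ in the class $C^{k+1/2}$. The attractor contains $[0,1]\times D$ and is invariant under $z\mapsto\theta z$ for $0<\theta\le1$. So (S3) holds. We have $\lambda=1/4$ and $\Lambda=4^\alpha$, with $\alpha=k+\frac12$. The potential is $C^\alpha$ and has the symmetric kernel $\langle F(s'),z\rangle+\langle F(s),z'\rangle$. The mixed derivative of this kernel is not smooth. By \eqref{KKS}, $A$ is not of the form given in Theorem \ref{main}.
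\end{example}

\begin{example}\label{exholder}\rm
Let $\tau_ax=(x+a)/2$, $a=0,1$. Let $F$ be the distribution function of the Bernoulli measure with weights $p\ne\frac12$ and $1-p$. Then $A_0=0$, $A_1=pF$ has the symmetric kernel $F(y)F(x)$. This is not the sum of a $C^1$ function and a split one, so $A$ is not in the list of Theorem \ref{dimone}. The H\"older exponent of $F$ tends to $1$ as $p\to\frac12$.

Finally, for $\tau_ax=(x+2a)/3$ the attractor is a Cantor set, and every function of finitely many symbols is a smooth potential. So all positive reversible Markov chains of all orders occur, and Corollary \ref{dimension} fails without (S3).
\end{example}

\section{Appendix: Linear systems of finite type}

Let $\mathcal D$ be the ring of linear differential operators with smooth coefficients on an open set $U\subset\R^n$, and let $\mathcal I$ be a left ideal. For $z\in U$, let $\mathcal I_z\subset\R[\partial]$ be the vector space obtained by freezing at $z$ the coefficients of the elements of $\mathcal I$. A solution is a smooth function killed by $\mathcal I$.

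\begin{lemma}\label{frob}
Suppose that every operator is congruent modulo $\mathcal I$ to one of order at most $L$. Let $s_0=\min_z\operatorname{codim}\mathcal I_z$. Then there is a ball $B\subset U$ such that:

1. the solutions on any connected open subset of $B$ form a space of dimension $s_0$;

2. if $z\in B$ and $Q\in\R[\partial]$ satisfies $Qh(z)=0$ for all solutions $h$ on $B$, then $Q\in\mathcal I_z$.
\end{lemma}

\begin{proof}
Let $z_0$ attain the minimum. Choose monomials $Q_1,\dots,Q_{s_0}$ of order at most $L$ which form a basis modulo $\mathcal I_{z_0}$. Let $R_j$ be the other monomials of order at most $L$. There are $P_j\in\mathcal I$ whose value at $z_0$ is $R_j-\sum_ic_{ji}Q_i$. The terms of $P_j$ of order greater than $L$ have coefficients vanishing at $z_0$. Reducing them modulo $\mathcal I$, we can assume that $P_j$ has order at most $L$.

On a ball $B$ around $z_0$, the matrix of the coefficients of the $R_{j'}$ in the $P_j$ is invertible. So on $B$ every operator $P$ is congruent to some $\sum_if_iQ_i$, with $f_i$ smooth. For $z\in B$ the $Q_i$ span $\R[\partial]/\mathcal I_z$, whose dimension is at least $s_0$. Hence they are a basis of it, and the $f_i$ are unique.

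Write $\partial_jQ_i\equiv\sum_l\Gamma_j^{il}Q_l$. By uniqueness and $\partial_j\partial_k=\partial_k\partial_j$, the system $\partial_jq=\Gamma_jq$ satisfies the Frobenius integrability condition. So it has a unique solution on $B$ with any given value at any given point.

A solution $h$ of $\mathcal I$ gives a solution $q=(Q_ih)_i$ of this system, and $q$ determines $h$. Conversely, given $q$, put $\varphi(P)=\sum_if_iq_i$ when $P\equiv\sum_if_iQ_i$. This map is linear over smooth functions and satisfies $\varphi(\partial_jP)=\partial_j\varphi(P)$. So $\varphi(P)=Ph$ with $h=\varphi(1)$, and $h$ is a solution of $\mathcal I$. This proves 1. For 2, write $Q\equiv\sum_if_iQ_i$. Since $q(z)$ is arbitrary, all the $f_i(z)$ vanish, and so $Q\in\mathcal I_z$.
\end{proof}

\begin{thebibliography}{HDKN}

\bibitem[BFL]{BFL} Y. Benoist, P. Foulon and F. Labourie, Flots d'Anosov \`a distributions stable et instable diff\'erentiables, J. Amer. Math. Soc. 5 (1992), 33--74.

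\bibitem[BL]{BL} Y. Benoist and F. Labourie, Sur les diff\'eomorphismes d'Anosov affines \`a feuilletages stable et instable diff\'erentiables, Invent. Math. 111 (1993), 285--308.

\bibitem[BLT]{BLT} A. Baraviera, A. O. Lopes and Ph. Thieullen, A large deviation principle for the equilibrium states of H\"older potentials: the zero temperature case, Stoch. Dyn. 6 (2006), 77--96.

\bibitem[Do]{Do} D. Dolgopyat, On decay of correlations in Anosov flows, Ann. of Math. 147 (1998), 357--390.

\bibitem[Gh]{Gh} \'E. Ghys, Flots d'Anosov dont les feuilletages stables sont diff\'erentiables, Ann. Sci. \'Ecole Norm. Sup. 20 (1987), 251--270.

\bibitem[Gr]{Gr} M. Gromov, Rigid transformations groups, in G\'eom\'etrie diff\'erentielle, Travaux en Cours 33, Hermann (1988), 65--139.

\bibitem[HDKN]{HDKN} Z. Hou, S. Deng, S. Kaneyuki and K. Nishiyama, Dipolarizations in semisimple Lie algebras and homogeneous parak\"ahler manifolds, J. Lie Theory 9 (1999), 215--232.

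\bibitem[Ho]{Ho} R. Horowitz, Characters of free groups represented in the two-dimensional special linear group, Comm. Pure Appl. Math. 25 (1972), 635--649.

\bibitem[Ka]{Ka} S. Kaneyuki, Homogeneous symplectic manifolds and dipolarizations in Lie algebras, Tokyo J. Math. 15 (1992), no. 2.

\bibitem[Ki]{Ki} K. Kiesswetter, Ein einfaches Beispiel f\"ur eine Funktion, welche \"uberall stetig und nicht differenzierbar ist, Math.-Phys. Semesterber. 13 (1966), 216--221.

\bibitem[LM]{LM} A. O. Lopes and J. K. Mengue, On information gain, Kullback-Leibler divergence, entropy production and the involution kernel, arXiv preprint (2020).

\bibitem[LMMS]{LMMS} A. O. Lopes, J. K. Mengue, J. Mohr and R. R. Souza, Entropy and variational principle for one-dimensional lattice systems with a general a priori probability: positive and zero temperature, Ergodic Theory Dynam. Systems 35 (2015), 1925--1961.

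\bibitem[LOT]{LOT} A. O. Lopes, E. R. Oliveira and Ph. Thieullen, The dual potential, the involution kernel and transport in ergodic optimization, in Dynamics, Games and Science, Springer (2015), 357--398.

\bibitem[LR]{LR} A. O. Lopes and R. Ruggiero, Nonequilibrium in Thermodynamic Formalism: the Second Law, gases and Information Geometry, arXiv:2103.08333.

\bibitem[No]{No} K. Nomizu, On local and global existence of Killing vector fields, Ann. of Math. 72 (1960), 105--120.

\bibitem[Sch]{Sch} F. Schweiger, Differentiable equivalence of fractional linear maps, IMS Lecture Notes Monogr. Ser. 48 (2006), 237--247.

\bibitem[Su]{Su} D. Sullivan, Differentiable structures on fractal-like sets, determined by intrinsic scaling functions on dual Cantor sets, Proc. Sympos. Pure Math. 48 (1988), 15--23.

\bibitem[We]{We} G. Weiss, Time-reversibility of linear stochastic processes, J. Appl. Probab. 12 (1975), 831--836.

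\bibitem[Zi]{Zi} R. J. Zimmer, Ergodic Theory and Semisimple Groups, Birkh\"auser (1984).

\end{thebibliography}

\end{document}
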